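\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\frkc}{\mathfrak{c}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\Sk}{\mathrm{Sk}}
\newcommand{\Gr}{\mathrm{Gr}}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\FWER}{FWER}
\DeclareMathOperator{\perm}{perm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{The smoothest pointwise tests of Gaussianity and applications to familywise error rates}
\author{Claude}
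\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A test of normality applied at every location of a sample of $N$ smooth Gaussian processes changes its decision at a rate proportional to the Gaussian perimeter of its rejection region. We minimize this perimeter over all tests of level $\alpha$ that are invariant under location, scale and permutation, with the sharp constant as $N\to\infty$ and uniformly in $\alpha\in(0,1/2]$. For $\alpha\ge N^{-1/2}$ the sample skewness test is asymptotically optimal, and the minimum is $\sqrt3$ times the Gaussian isoperimetric bound. For $\alpha<N^{-1/2}$ Grubbs' outlier test is asymptotically optimal. We also describe the near-optimal tests at fixed and polynomially small levels. As applications, skewness asymptotically minimizes the familywise error rate at a fixed pointwise level for nondegenerate, nonnegatively correlated fields, and the minimal familywise error rate for smooth curves has the same transition at $N^{-1/2}$.
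\end{abstract}

\section{Introduction}

Inference for a sample of random fields often consists of applying one univariate test at every location and then correcting for multiplicity. The correction grows with the roughness of the field of test statistics, and this roughness depends on the statistic as well as on the data. Telschow, Davenport and Schwartzman \cite{TDS} introduced functional delta residuals to capture this dependence, and used them to test Gaussianity through pointwise skewness and kurtosis. For Gaussian data with correlation function $\frkc$, the limit processes of these two statistics have correlation functions $\frkc^3$ and $\frkc^4$. Both are rougher than the data.

This article asks how much of the extra roughness is unavoidable. Could some other test of normality, moment-based or not, pay a smaller price for being repeated over the domain? The question is an isoperimetric problem. A test of normality is a permutation invariant subset of the sphere of standardized residuals, or equivalently a subset of a spherical Weyl chamber, and its price is its perimeter.

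Our main result, Theorem \ref{thm:main}, solves this problem asymptotically at all levels. Let $I$ be the Gaussian isoperimetric function. When $\alpha\le1/2$ and $\log(1/\alpha)=o(N)$, the least perimeter of a test of level $\alpha$ is
\begin{equation}\label{eq:intro}
 \big(1+o(1)\big)\,I(\alpha)\,\sqrt{\min\Big\{3,\ 1+\frac{\log N}{\log(1/\alpha)}\Big\}}\,.
\end{equation}
The first branch is attained by the sample skewness and the second by Grubbs' test \cite{Grubbs}, which rejects when the largest standardized residual is large. No regularity is required of the competing tests. Theorems \ref{thm:fixed} and \ref{thm:rigid} describe the near-optimal tests, and Theorem \ref{thm:fwer} transfers the result to familywise error rates.

The link between perimeters and excursion sets is a case of the Gaussian kinematic formula \cite{Taylor}. Without invariance the least perimeter is $I(\alpha)$ \cite{Borell75,ST}. Symmetries are known to improve spectral gaps \cite{BCE} and isoperimetric bounds for enlargements by cubes \cite{KMS}. Work on the sharp Gaussian problem under symmetry has concentrated on central and coordinate symmetries; see \cite{BJ} and the recent papers \cite{BCJ,Milman}. In a fixed Euclidean polytope, minimizers of sufficiently small volume are balls around a sharpest vertex \cite{RV}, which is analogous to the second branch. We know of no earlier determination of the profile \eqref{eq:intro} or of its transition. The classical optimality of skewness concerns local power against particular alternatives \cite{TMK}, whereas our problem involves only the null hypothesis.

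At fixed levels we combine the limit theory of symmetric statistics \cite{DM} with Neeman's noise stability theorem \cite{Neeman}. At vanishing levels weak convergence is not enough. There we use the local isoperimetric inequality of Bakry and Ledoux \cite{BL}, and bound the information that an unordered noisy copy of a sample retains about the original. For this we adapt the permanent method of Han and Niles-Weed \cite{HNW} to samples containing outliers.

Section \ref{sec:per} defines the perimeter of a test. Section \ref{sec:main} solves the isoperimetric problem and Section \ref{sec:fwer} treats familywise error rates. Inequalities taken from the literature are collected in the appendix.

\section{The Perimeter of a Pointwise Test}\label{sec:per}

We write $\gamma$ and $\gamma_1$ for the standard Gaussian measures on $\R^N$ and $\R$, and $\bX,\bZ$ for independent standard Gaussian vectors. The standard normal distribution function is $\Phi$, and $\Phi^+=1-\Phi$. The function $I=\Phi'\circ\Phi^{-1}$ satisfies $I''=-1/I$ and $I(p)\sim p\sqrt{2\log(1/p)}$ as $p\to0$. For $\rho\in[0,1]$ we put
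\[
 \tau=\sqrt{1-\rho^2}\,,\qquad T_\rho F(y)=\E F(\rho y+\tau\bZ)\,.
\]
Let $\cH_k$ be the Hermite polynomials, orthonormal in $L^2(\gamma_1)$. For a non-constant $x\in\R^N$ with mean $\bar x$, define
\[
 \hat\sigma^2=\frac1N\sum_i(x_i-\bar x)^2,\qquad z_i=\frac{x_i-\bar x}{\hat\sigma}\,,\qquad g_1=\frac1N\sum_i z_i^3\,,\qquad \xi_k(x)=\frac1{\sqrt N}\sum_i\cH_k(x_i)\,.
\]
Then $\xi_3(z)=\sqrt{N/6}\,g_1$. We abbreviate $\xi_k=\xi_k(\bX)$. Under $\gamma$, the vector $z$ is independent of $(\bar x,\hat\sigma)$, and hence of $(\xi_1,\xi_2)$.

\begin{definition}
A \emph{test} is a Borel set $A\subset\R^N$ of non-constant vectors, the rejection region, which is invariant under permutations of the coordinates and under $x\mapsto(ax_i+b)_i$ for $a>0$, $b\in\R$. Its \emph{level} is $\gamma(A)$. The skewness test and Grubbs' test are
\[
 \Sk_\alpha=\{g_1>c\}\,,\qquad \Gr_\alpha=\{\max_i z_i>c'\}\,,
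\]
with thresholds chosen to give level $\alpha$.
\end{definition}

Let $X_1,\dots,X_N$ be independent copies of a Gaussian process $X$ with positive variance on a compact set $S\subset\R^D$, and let $\bX(s)=(X_1(s),\dots,X_N(s))$. By invariance we may take $X$ to have mean zero, variance one and correlation function $\frkc$. The familywise error rate is
\[
 \FWER(A)=\sup_{S_0\subset S\text{ finite}}\Prb\big(\bX(s)\in A\text{ for some }s\in S_0\big)\,.
\]
For open $A$ and continuous paths this is the probability of a rejection anywhere in $S$.

A special case shows what to expect. Let $S=[0,1]$, let $X$ be smooth, and put $\cL_1=\int_0^1(\E X'(s)^2)^{1/2}ds$. By Rice's formula, a centered Gaussian process with covariance $\frkc^k$ crosses its upper $\alpha$-quantile $\sqrt{2/\pi}\,\cL_1\sqrt k\,I(\alpha)$ times on average. The domain contributes $\cL_1$ and the statistic contributes $\sqrt k\,I(\alpha)$, with $k=3$ for skewness and $k=4$ for kurtosis. To define the second factor for arbitrary tests and finite $N$, we use the description of Gaussian surface area by noise sensitivity \cite{Ledoux,Kane}.

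\begin{definition}
For a measurable $F:\R^n\to[0,1]$, $n\le\infty$, let
\[
 \delta_F(\theta)=2\,\E\big[F\,(1-T_{\cos\theta}F)\big]\,,\qquad \Per(F)=\sqrt{\pi/2}\ \liminf_{\theta\downarrow0}\delta_F(\theta)/\theta\,.
\]
Sets are identified with their indicators.
\end{definition}

For a set, $\delta_A(\theta)$ is the probability that exactly one of $\bX$ and $\bX_\theta=\bX\cos\theta+\bZ\sin\theta$ lies in $A$. It is continuous and subadditive in $\theta$. Hence the lower limit is a limit, and
\begin{equation}\label{eq:sub}
 \delta_A(\theta)\le\sqrt{2/\pi}\ \theta\,\Per(A)\,.
\end{equation}
Also $\Per(A\cup B)\le\Per(A)+\Per(B)$, and a half-space of measure $p$ has perimeter $I(p)$.

\begin{proposition}\label{prop:rice}
Let $S=[0,1]$ and let $X$ be continuously differentiable in $L^2$, with $\cL_1>0$. Let $V_A$ be the total variation of $s\mapsto\one_A(\bX(s))$ over the dyadic rationals. Then
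\[
 \E V_A=\sqrt{2/\pi}\ \cL_1\Per(A)\,,\qquad \FWER(A)\le\gamma(A)+\cL_1\Per(A)/\sqrt{2\pi}\,.
\]
\end{proposition}
\begin{proof}
For a partition $(s_j)$ put $\theta_j=\arccos\frkc(s_j,s_{j+1})$. Then $\sum\theta_j\le\cL_1$, and $\sum\theta_j\to\cL_1$ as the mesh tends to zero. The expected number of changes of decision is $\sum\delta_A(\theta_j)$, so monotone convergence gives the identity. The probability of accepting at $s_j$ and rejecting at $s_{j+1}$ is $\delta_A(\theta_j)/2$, so \eqref{eq:sub} gives the inequality.
\end{proof}

Our lower bounds start from an integrated form of the inequality of Bakry and Ledoux \cite{BL}.

\begin{lemma}\label{lem:BL}
For $F:\R^n\to[0,1]$ and $\rho\in[0,1)$ we have $\E\,I(T_\rho F)\le\tau\Per(F)$.
\end{lemma}
\begin{proof}
Let $\bZ,\bZ'$ have coordinatewise correlation $\cos\omega$ and be independent of a standard Gaussian vector $\bY$. Then $\rho\bY+\tau\bZ$ and $\rho\bY+\tau\bZ'$ have correlation $\cos\theta$, where $\theta\sim\tau\omega$ as $\omega\to0$. Applying Lemma \ref{lem:neeman} conditionally on $\bY$ gives $\delta_F(\theta)\ge\E\,\delta_{B(\bY)}(\omega)$, where $B(y)$ is a half-space of measure $T_\rho F(y)$. Divide by $\omega$ and use Fatou's lemma.
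\end{proof}

\section{Tests of Least Perimeter}\label{sec:main}

Limits are taken as $N\to\infty$, and all statements also hold along subsequences.

\subsection{Fixed Levels}

Let $\zeta=(\zeta_k)_{k\ge1}$ be i.i.d.\ standard normal, and let $R^{\circ k}$ be the entrywise $k$-th power of a matrix $R$. The next lemma is in the spirit of \cite{DM}.

\begin{lemma}\label{lem:limit}
Let $A_N$ be tests with $\gamma(A_N)\to\alpha$. There are a subsequence and a function $F(\zeta)\in[0,1]$, with mean $\alpha$ and not depending on $\zeta_1,\zeta_2$, such that:
\begin{enumerate}
\item[(a)] $\E[\one_{A_N}p(\xi_1,\dots,\xi_d)]\to\E[F\,p(\zeta_1,\dots,\zeta_d)]$ for all $d$ and all continuous $p$ of polynomial growth.
\item[(b)] If $R$ is a nonsingular $m\times m$ correlation matrix and $(\bX^1,\dots,\bX^m)$ is centered Gaussian with covariance $R\otimes\mathrm{Id}_N$, then
\[
 \Prb\big(\bX^j\notin A_N\text{ for all }j\big)\to\E\prod_j\big(1-F(\zeta^j)\big)\,,
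\]
where the vectors $(\zeta^j_k)_{j\le m}\sim N(0,R^{\circ k})$, $k\ge1$, are independent.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Proof of (a):} By the CLT and tightness, $(\one_{A_N},\xi_1,\xi_2,\dots)$ converges in law along a subsequence to some $(\chi,\zeta)$. Put $F=\E[\chi\mid\zeta]$. Each moment of $\xi_k$ is bounded in $N$, so (a) holds.

Expand $\cH_k(at+b)=\sum_{j\le k}c_j(a,b)\cH_j(t)$. For $k\ge3$ the polynomial $c_0$ and its gradient vanish at $(1,0)$, since $\int\cH_k'\,d\gamma_1=\int t\cH_k'\,d\gamma_1=0$. Standardization has $a-1,b=O_P(N^{-1/2})$, so
\begin{equation}\label{eq:stand}
 \xi_k(z)=\xi_k+o_P(1)\,,\qquad k\ge3\,.
\end{equation}
As $z$ is independent of $(\xi_1,\xi_2)$, the limit $(\chi,\zeta_3,\zeta_4,\dots)$ is independent of $(\zeta_1,\zeta_2)$. Thus $F$ does not depend on $\zeta_1,\zeta_2$.

\emph{Proof of (b):} Let $\mathcal P_d$ be the space of polynomials of weighted degree at most $d$, where the $k$-th variable has weight $k$. The symmetric polynomials on $\R^N$ of degree at most $d$ are the functions $p(\xi_1,\dots,\xi_d)$ with $p\in\mathcal P_d$. So the projection of $\one_{A_N}$ onto all polynomials of degree at most $d$ has the form $p_{N,d}(\xi)$. The Gram matrix of the monomials converges to a nonsingular limit, and their inner products with $\one_{A_N}$ converge by (a). Hence $p_{N,d}\to p_d$, where $p_d(\zeta)$ is the projection of $F$ onto $\mathcal P_d$.

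The operator $U_\rho=\bigotimes_kT_{\rho^k}$ acts as $\rho^d$ on $\mathcal P_d\ominus\mathcal P_{d-1}$. Up to $L^2$ errors of at most $\rho^{d+1}$, the functions $T_\rho\one_{A_N}$ and $U_\rho F$ therefore equal
\[
 \sum_{n=0}^d\rho^n(p_{N,n}-p_{N,n-1})(\xi)\qquad\text{and}\qquad\sum_{n=0}^d\rho^n(p_n-p_{n-1})(\zeta)\,,
\]
where terms with index $-1$ are zero. Clipping these sums to $[0,1]$ does not increase the errors.

Choose $\rho<1$ such that $R=\rho^2\tilde R+\tau^2\mathrm{Id}$ with a correlation matrix $\tilde R$. The probability in (b) equals $\E\prod_j(1-T_\rho\one_{A_N}(\tilde\bX^j))$, where tildes refer to $\tilde R$. Apply the multivariate CLT to the clipped sums and then let $d\to\infty$. The limit is $\E\prod_j(1-U_\rho F(\tilde\zeta^j))$. This is the claimed value, because $\rho^{2k}\tilde R^{\circ k}+(1-\rho^{2k})\mathrm{Id}=R^{\circ k}$.
\end{proof}

\begin{theorem}\label{thm:fixed}
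Let $A_N$ be tests with $\gamma(A_N)\to\alpha=\Phi^+(u)\in(0,1)$.
\begin{enumerate}
\item[(a)] If the matrix $R$ in Lemma \ref{lem:limit}(b) has nonnegative entries and $V\sim N(0,R^{\circ3})$, then
\[
 \liminf\Prb\big(\bX^j\in A_N\text{ for some }j\big)\ge\Prb\big(\max_jV_j>u\big)\,.
\]
\item[(b)] $\liminf\Per(A_N)\ge\sqrt3\,I(\alpha)$.
\item[(c)] If $\Per(A_N)\to\sqrt3\,I(\alpha)$, then $\min_\pm\gamma\big(A_N\,\triangle\,(\pm\Sk_\alpha)\big)\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to argue along subsequences as in Lemma \ref{lem:limit} on which $\Per(A_N)\to P\in[0,\infty]$.

\emph{Proof of (a):} For $k\ge3$, the matrix $R^{\circ(k-3)}$ is the Gram matrix of unit vectors $b_k^1,\dots,b_k^m\in\R^m$. Let $\bZ^j=(\bZ^j_k)_{k\ge3}$, with $\bZ_k^j\in\R^m$, be jointly Gaussian with covariance $R^{\circ3}\otimes\mathrm{Id}$. We can realize $\zeta_k^j=\langle b_k^j,\bZ_k^j\rangle$. Then $1-F(\zeta^j)$ is a function of $\bZ^j$ with mean $1-\alpha$, and Lemma \ref{lem:neeman} applies.

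\emph{Proof of (b):} Since $F$ involves only indices $k\ge3$, its Hermite expansion gives $\E[FU_\rho F]\le\E[FT_{\rho^3}F]$. Lemma \ref{lem:limit}(b) with $m=2$ and \eqref{eq:sub} yield
\begin{equation}\label{eq:UF}
 \delta_F\big(\arccos(\cos^3\theta)\big)\le2\,\E\big[F(1-U_{\cos\theta}F)\big]=\lim\delta_{A_N}(\theta)\le\sqrt{2/\pi}\ \theta P\,.
\end{equation}
So $\Per(F)\le P/\sqrt3$. Lemma \ref{lem:BL} with $\rho=0$ gives $\Per(F)\ge I(\alpha)$.

\emph{Proof of (c):} Now Lemma \ref{lem:BL} gives $\E I(T_\rho F)\le\sqrt{1-\rho^2}\,I(\alpha)$ for all $\rho$. Let $F_1$ be the linear Hermite component of $F$. As $\rho\to0$ we have $(T_\rho F-\alpha)/\rho\to F_1$ in $L^2$, so Taylor expansion at $\alpha$ gives
\[
 \E I(T_\rho F)=I(\alpha)-\frac{\rho^2\|F_1\|_2^2}{2I(\alpha)}+o(\rho^2)\,.
\]
Hence $\|F_1\|_2\ge I(\alpha)$, that is, $\E[F\langle a,\zeta\rangle]\ge I(\alpha)$ for a unit vector $(a_k)_{k\ge3}$. By the Neyman--Pearson lemma, $F=\one\{\langle a,\zeta\rangle>u\}$. The second expression in \eqref{eq:UF} is then asymptotic to $\sqrt{2/\pi}\,\theta I(\alpha)(\sum ka_k^2)^{1/2}$. So $\sum ka_k^2\le3$, which forces $a_3=\pm1$. Lemma \ref{lem:limit}(a) gives $\gamma(A_N\cap\{\pm\xi_3>u\})\to\alpha$, and \eqref{eq:stand} finishes the proof.
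\end{proof}

\subsection{Vanishing Levels}\label{sec:vanish}

From now on we write
\[
 L=\log N\,,\qquad\ell=\log(1/\alpha)\,,\qquad h=\sqrt{2\min\{3\ell,\ \ell+L\}}\,.
\]
In this subsection $\ell\to\infty$ and $\ell=O(L)$. Fix $0<\rho<\rho_1<1$, and fix $\kappa\in(0,1/3)$ with $2(1+\kappa)\rho_1^2<1+\rho_1^2$. Constants may depend on these choices and on $\sup\ell/L$.

The density of $N(\rho t,\tau^2)$ with respect to $\gamma_1$ is the Mehler kernel
\begin{equation}\label{eq:mehler}
 K_t(y)=\sum_{k\ge0}\rho^k\cH_k(t)\cH_k(y)=\frac1\tau\,e^{y^2/2-(y-\rho t)^2/(2\tau^2)}\,,\qquad\|K_t\|_2^2=\frac{e^{\rho^2t^2/(1+\rho^2)}}{\sqrt{1-\rho^4}}\,.
\end{equation}
For $x\in\R^N$ put $w_i=x_i^2/2-L$, and call $\mathcal O=\{i:w_i>\kappa L\}$ the set of \emph{outliers}. With $\eta_k=N^{-1/2}\sum_{i\notin\mathcal O}\cH_k(x_i)$, define
\begin{gather*}
 W_3=\tfrac12\eta_3^2\,,\qquad W_4=\tfrac12\sum_{k\ge4}\rho_1^{2(k-4)}\eta_k^2\,,\\
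 W=W_3+W_4+\sum_{i\in\mathcal O}w_i\,,\qquad\Psi=\rho^6W_3+\rho^8W_4+\sum_{i\in\mathcal O}(\rho^2w_i-\tau^2L)_+\,.
\end{gather*}
The next two lemmas show that $W$ measures how atypical the sample is, and that $\Psi$ bounds how much of this remains after adding noise and forgetting the order. Note that
\begin{equation}\label{eq:few}
 W\le2\ell\quad\Longrightarrow\quad|\mathcal O|\le m_0\,,\quad\max_ix_i^2=O(L)\,,\quad\eta_k=\xi_k(x)+o(1)\ \text{ for }k\le3\,,
\end{equation}
where $m_0\ge1$ is a constant.

\begin{lemma}\label{lem:budget}
Fix $\epsilon\in(0,1]$. Outside a set of $\gamma$-measure $O(\alpha^{1+\epsilon/2})$,
\begin{enumerate}
\item[(a)] $W\le(1+\epsilon)\ell$;
\item[(b)] the operator $G=N^{-1}\sum_{i\notin\mathcal O}K_{x_i}\otimes K_{x_i}$ on $L^2(\gamma_1)$ has trace at most $\tau^{-2}+1$ and second largest eigenvalue at most $\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
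\emph{Proof of (a):} Put $t_N^2=2(1+\kappa)L$. Condition on $\mathcal O$ and on the outlying values. The other coordinates are then i.i.d.\ with law $\gamma_1$ conditioned on $[-t_N,t_N]$. We have $2(W_3+W_4)=\|\sum_{i\notin\mathcal O}V(x_i)\|^2$, where
\[
 V=N^{-1/2}\big(\cH_3,\ \cH_4,\ \rho_1\cH_5,\ \rho_1^2\cH_6,\dots\big)\,.
\]
By \eqref{eq:mehler} with $\rho_1$ in place of $\rho$, we have $\|V(t)\|^2\le CN^{-1}e^{\rho_1^2t^2/(1+\rho_1^2)}$. By the choice of $\kappa$, there is $c>0$ such that $\|V\|\le CN^{-c}$ on $[-t_N,t_N]$ and
\[
 \int_{|t|>t_N}\|V\|\,d\gamma_1\le CN^{-c}e^{-t_N^2/2}=o(1/N)\,.
\]
Since $\int V\,d\gamma_1=0$, the conditional mean of the sum is $o(1)$. Lemma \ref{lem:bousquet} applies to the centered sum with $b=O(N^{-c})$, $v=1+o(1/N)$ and $\mu=O(1)$. Thus, for $0\le t\le2\ell$, we have $W_3+W_4\le t+C\sqrt\ell$ with conditional probability at least $1-e^{-t}$.

Write $W_{\mathcal O}=\sum_{i\in\mathcal O}w_i$. Since $\min(1,y)\le y^\lambda$ for $\lambda\in(0,1)$, it follows that
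\[
 \gamma\big(W>(1+\epsilon)\ell\big)\le e^{-\lambda(1+\epsilon)\ell+C\sqrt\ell}\ \E e^{\lambda W_{\mathcal O}}\,.
\]
Moreover,
\[
 \E e^{\lambda W_{\mathcal O}}\le\Big(1+N^{-\lambda}\int_{|t|>t_N}e^{\lambda t^2/2}d\gamma_1\Big)^N\le\Big(1+\frac1{N\sqrt{1-\lambda}}\Big)^N=O(1)\,.
\]
Choose $\lambda$ with $\lambda(1+\epsilon)>1+\epsilon/2$.

\emph{Proof of (b):} We have $\E G\preceq\sum_{k\ge0}\rho^{2k}\cH_k\otimes\cH_k$, which has trace $\tau^{-2}$ and second eigenvalue $\rho^2$. The operator $G$ is a sum of $N$ i.i.d.\ terms. For each of them the trace equals the Hilbert--Schmidt norm and is $O(N^{-2c})$. So the second moments of these norms sum to $O(N^{-2c})$. By Lemma \ref{lem:bousquet} with $t=2\ell$, both the trace and the Hilbert--Schmidt norm of $G-\E G$ are $o(1)$, except with probability $2\alpha^2$.
\end{proof}

\begin{lemma}\label{lem:mixture}
For $x\in\R^N$ let $\bY=\rho x+\tau\bZ$ and
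\[
 q_x(y)=\frac1{N!}\sum_\pi\prod_iK_{x_{\pi(i)}}(y_i)\,,
\]
where the sum runs over all permutations. For every $\epsilon>0$,
\[
 \Prb\big(\log q_x(\bY)>\Psi(x)+\epsilon\ell\big)\to0
\]
uniformly over those $x$ that satisfy $W\le2\ell$, $\eta_1^2+\eta_2^2\le\sqrt\ell$ and the bounds in Lemma \ref{lem:budget}(b).
\end{lemma}
\begin{proof}
Integrals are with respect to $\gamma_1$. Write $K_i=K_{x_i}$, $n=N-|\mathcal O|$ and
\[
 p=\frac1n\sum_{i\notin\mathcal O}K_i=1+u\,,\qquad u=\frac{\sqrt N}n\sum_{k\ge1}\rho^k\eta_k\cH_k\,.
\]
Fix a small $a>0$ with $\rho/(1-a)+a<1$. Then
\begin{equation}\label{eq:u}
 \tfrac n2\|u\|_2^2\le\rho^6W_3+\rho^8W_4+o(\ell)\,,\qquad N\gamma_1(u<-a)\to0\,.
\end{equation}
The first claim is immediate. For the second, $\sum\rho_1^{2k}\eta_k^2=O(\ell)$, so Lemma \ref{lem:OU}(a) gives $\|u\|_{s}=O(\sqrt{\ell/N})$ with $s=1+(\rho_1/\rho)^2>2$. Now apply Markov's inequality.

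\emph{Step 1: comparison with a product.} Define
\[
 r_0=\max(p,1-a)\,,\qquad r=r_0+\frac{m_0}{aN}\sum_{j\in\mathcal O}K_j\,,\qquad M_{ij}=\frac1N\int\frac{K_iK_j}r\,.
\]
The matrix $M$ is positive semidefinite with nonnegative entries. Its row sums are at most one, because $r\ge N^{-1}\sum_jK_j$. So its largest eigenvalue is at most one.

The nonzero eigenvalues of $M$ are those of $N^{-1}\sum_i(K_i/\sqrt r)\otimes(K_i/\sqrt r)$. The terms with $i\notin\mathcal O$ add up to $r^{-1/2}Gr^{-1/2}$, whose ordered eigenvalues are at most $(1-a)^{-1}$ times those of $G$. The terms with $i\in\mathcal O$ have total trace at most $a$. Hence $M$ has bounded trace, and its second eigenvalue is at most $\rho/(1-a)+a<1$. Lemma \ref{lem:perm} gives
\[
 \E\,\frac{q_x(\bY)}{\prod_ir(Y_i)}=\frac{N^N}{N!}\perm M=O(1)\,.
\]
Therefore $\log q_x(\bY)\le\sum_i\log r(Y_i)+O_P(1)$.

\emph{Step 2: the non-outliers.} The nonnegative variable $\sum_{i\notin\mathcal O}\log(r/r_0)(Y_i)$ has mean at most $n\int p(r-r_0)/r_0\le m_0^2/a$, so it is $O_P(1)$. Pointwise,
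\[
 p\log r_0\le u+\frac{u^2}{2(1-a)}+\one\{u<-a\}\,,\qquad p\log^2r_0\le Cu^2\,.
\]
The sum of independent terms $\sum_{i\notin\mathcal O}\log r_0(Y_i)$ has mean $n\int p\log r_0$ and variance at most $n\int p\log^2r_0=O(\ell)$. Since $\int u=0$, \eqref{eq:u} gives
\[
 \sum_{i\notin\mathcal O}\log r(Y_i)\le\frac{\rho^6W_3+\rho^8W_4}{1-a}+o_P(\ell)\,.
\]

\emph{Step 3: the outliers.} If $i\in\mathcal O$, then $\kappa L<w_i\le2\ell$, so $x_i^2=O(\ell)$. We have $r\le2+g$, where $g=u^2+r-r_0\ge0$ and
\[
 \E\big[g(Y_i)/K_i(Y_i)\big]=\int g=O(\ell/N)\,.
\]
By \eqref{eq:mehler}, $\log K_i(Y_i)=\rho^2x_i^2/2+O_P(\sqrt\ell)$. Hence
\[
 \log r(Y_i)\le\big(\log K_i(Y_i)-L\big)_++\log\ell+O_P(1)=(\rho^2w_i-\tau^2L)_++o_P(\ell)\,.
\]
There are at most $m_0$ outliers. All estimates are uniform in $x$, and $a$ can be taken arbitrarily small.
\end{proof}

\begin{proposition}\label{prop:decay}
Let $A=A_N$ be tests of level $\alpha$. Put $f=T_\rho\one_A$, $\bY=\rho\bX+\tau\bZ$ and $\Prb_A=\Prb(\,\cdot\mid\bX\in A)$. Under $\Prb_A$,
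\begin{gather}
 W(\bX)\le\ell+o_P(\ell)\,,\qquad\log\big(1/f(\bY)\big)\ge\ell-\Psi(\bX)-o_P(\ell)\,,\label{eq:decay}\\
 2\log\big(1/f(\bY)\big)\ge\rho^2\tau^2h^2-o_P(\ell)\,.\label{eq:decay2}
\end{gather}
Consequently $\Per(A)\ge(1-o(1))\,\alpha h$.
\end{proposition}
\begin{proof}
The exceptional sets of Lemma \ref{lem:budget} have $\Prb_A$-probability $O(\alpha^{\epsilon/2})$, which proves the bound on $W$. The law of $(\xi_1,\xi_2)$ is unchanged by conditioning on $A$. By \eqref{eq:few}, $\bX$ thus meets the conditions of Lemma \ref{lem:mixture} with $\Prb_A$-probability tending to one. Since $f/q_x$ is permutation invariant,
\[
 \E\big[f(\bY)/q_x(\bY)\,\big|\,\bX=x\big]=\int f\,d\gamma=\alpha\,.
\]
So $\log f(\bY)\le-\ell+\log q_{\bX}(\bY)+O_P(1)$, and \eqref{eq:decay} follows.

The function $\psi(w)=\max\{\rho^6w,\ \rho^2w-\tau^2L\}$ on $[0,\infty)$ is convex and vanishes at zero, so it is superadditive. It is also increasing and $1$-Lipschitz. Therefore $\Psi\le\psi(W)\le\psi(\ell)+o_P(\ell)$. This proves \eqref{eq:decay2}, because
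\[
 \ell-\psi(\ell)=\tau^2\min\big\{(1+\rho^2+\rho^4)\ell,\ \ell+L\big\}\ge\rho^2\tau^2h^2/2\,.
\]
Under $\Prb_A$ the vector $\bY$ has density $f/\alpha$ with respect to $\gamma$. So Lemma \ref{lem:BL} reads
\begin{equation}\label{eq:tilt}
 \Per(A)\ge\frac\alpha\tau\ \E_A\Big[\frac{I(f(\bY))}{f(\bY)}\Big]\,.
\end{equation}
By \eqref{eq:decay2} the right side is at least $(\rho-o(1))\alpha h$, and $\rho<1$ was arbitrary.
\end{proof}

\subsection{Perimeters of the Two Classical Tests}\label{sec:examples}

\textbf{Sample skewness.} We bound the perimeter by integrating the mean curvature of the level sets.

\begin{proposition}\label{prop:skew}
If $\alpha\le1/2$ and $\ell=O(L)$, then $\Per(\Sk_\alpha)\le(1+o(1))\sqrt3\,I(\alpha)$.
\end{proposition}
\begin{proof}
Consider $g_1$ on the sphere $\{\sum z_i=0,\ \sum z_i^2=N\}$, and put $v=N^{-1}\sum z_i^4-1-g_1^2$. Direct differentiation gives, for unit tangent vectors $e$,
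\[
 \nabla g_1=\frac3N(z_i^2-1-g_1z_i)_i\,,\qquad|\nabla g_1|^2=\frac{9v}N\,,\qquad\nabla^2g_1(e,e)=\frac6N\sum_iz_ie_i^2-\frac{3g_1}N\,,
\]
and $\Delta g_1=-3g_1$. With $\nu=\nabla g_1/|\nabla g_1|$ we obtain
\[
 \Theta:=-\operatorname{div}\nu=v^{-1/2}\Big[\Big(1-\frac1N\Big)\sqrt N\,g_1+\frac2{\sqrt N}\sum_iz_i\nu_i^2\Big]\,.
\]

We first check integrability. The Cauchy--Binet formula for the Hankel determinant of the sample moments gives
\[
 \hat\sigma^6v=N^{-3}\sum_{i<j<k}B(x_i,x_j,x_k)\,,\qquad B(a,b,c)=(a-b)^2(a-c)^2(b-c)^2\,.
\]
Let $U$ be the average of $B$ over all triples. For $N\ge3m$, it is an average of means over $m$ disjoint triples. The inequalities of Jensen and of the arithmetic and geometric means give $\E U^{-p}\le(\E B^{-p/m})^m$, which is finite for $m>6p$. So every moment of $1/v$ is bounded for large $N$. The same holds for $\Theta$, since $|z_i|\le\sqrt N$ and $\sqrt Ng_1$ has bounded moments.

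Let $\chi$ be smooth and nondecreasing, and put $F(x)=\chi(g_1(z))$. Differentiation along $\theta\mapsto\bX_\theta$ gives
\[
 \E|F(\bX)-F(\bX_\theta)|\le\sqrt{2/\pi}\ \theta\,\E|\nabla_xF|\,.
\]
Integration by parts on the sphere gives $\E|\nabla_xF|=\E[\hat\sigma^{-1}]\,\E[\chi(g_1)\Theta]$. To justify it at critical points, replace $\nu$ by $\nabla g_1/(|\nabla g_1|^2+t)^{1/2}$ and let $t\to0$; the divergences are dominated by a multiple of $v^{-1/2}$. Letting $\chi$ tend to an indicator, we get
\[
 \Per(\Sk_\alpha)\le\E[\hat\sigma^{-1}]\ \E[\Theta\one_{\Sk_\alpha}]\,,\qquad\E[\hat\sigma^{-1}]\to1\,.
\]

Outside an event whose probability is $O(N^{-C})$ for every $C$, the first four sample moments are within $N^{-1/3}$ of their means. In that case $v=2+O(N^{-1/3})$, $\max|z_i|=O(N^{1/4})$, $\xi_3=O(N^{1/6})$ and $\sqrt Ng_1=\sqrt6\,\xi_3+o(1)$. So $\Theta=\sqrt3\,\xi_3+o(1)$. H\"older's inequality on the exceptional event gives
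\[
 \E[\Theta\one_{\Sk_\alpha}]=\sqrt3\,\E[\xi_3\one_{\Sk_\alpha}]+o(\alpha)\,.
\]
We may assume that $\alpha$ converges. If the limit is positive, then $\E[\xi_3\one_{\Sk_\alpha}]\sim I(\alpha)$ by the CLT and \eqref{eq:stand}. If it is zero, Lemma \ref{lem:budget}(a) and \eqref{eq:few} give $\xi_3\le\sqrt{2(1+\epsilon)\ell}+o(1)$ outside a set of measure $O(\alpha^{1+\epsilon/2})$. This set contributes $o(\alpha)$ by H\"older's inequality. Since $I(\alpha)\sim\alpha\sqrt{2\ell}$ and $\epsilon$ is arbitrary, the claim follows.
\end{proof}

\textbf{Grubbs' test.} Let $d=N-2$ be the dimension of the sphere, and put
\[
 Q_N(y)=\sqrt{d\,(e^{2y/d}-1)}\,.
\]
Since $0<(\log Q_N)'(y)\le1/d+1/(2y)$,
\begin{equation}\label{eq:Q}
 Q_N(y+t)\sim Q_N(y)\qquad\text{if }t=o(\min\{y,d\})\,.
\end{equation}
A \emph{cap} is the set of $x$ for which $z$ makes an angle less than $\vartheta<\pi/2$ with a given point of the sphere. The test $\Gr_\alpha$ is a union of $N$ congruent caps.

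\begin{proposition}\label{prop:grubbs}
\begin{enumerate}
\item[(a)] A cap of measure $p\to0$ has perimeter $(1+o(1))\,p\,Q_N(\log(1/p))$.
\item[(b)] If $\alpha\le N^{-1/2}$, then $\Per(\Gr_\alpha)\le(1+o(1))\,\alpha\,Q_N(\ell+L)$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Proof of (a):} As $\theta$ runs over $[0,2\pi]$, the standardization of $\bX_\theta$ goes once around a uniformly distributed great circle. The squared length of the projection of a unit vector onto its plane is $\mathrm{Beta}(1,(d-1)/2)$. So the circle meets the cap with probability $\sin^{d-1}\vartheta$, and then crosses its boundary twice. Proposition \ref{prop:rice}, whose proof applies to any Borel set, shows with $\cL_1=2\pi$ that the perimeter is $\sin^{d-1}\vartheta/\sqrt{2\pi}$.

The measure is $p\sim\sqrt{d/(2\pi)}\int_0^\vartheta\sin^{d-1}$, and $p\to0$ implies $d\cos^2\vartheta\to\infty$. From $(\sin^d/\cos)'=d\sin^{d-1}(1+\tan^2/d)$ we get
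\[
 p\sim\frac{\sin^d\vartheta}{\sqrt{2\pi d}\,\cos\vartheta}\,.
\]
Thus the perimeter is asymptotic to $p\sqrt d\cot\vartheta=p\,Q_N(y)$, where $y=-d\log\sin\vartheta$. As $d\cos^2\vartheta\le\min\{2y,d\}$, we have $\log(1/p)-y=o(\min\{y,d\})$. Now use \eqref{eq:Q}.

\emph{Proof of (b):} The centers of the $N$ caps have negative inner products. So the intersection of two of them lies in a cap whose angle has cosine $\sqrt2\cos\vartheta$, or is empty. A coordinate on the unit sphere has density proportional to $(1-t^2)^{(d-2)/2}$. Substituting $t\mapsto\sqrt2t$ and using $1-2t^2\le(1-t^2)^2$ shows that the intersection has measure at most $\sqrt2\,p\sin^{d-2}\vartheta$.

For $p=(1+\epsilon)\alpha/N$ we have $y\ge(3/2-o(1))L$, so $N\sin^{d-2}\vartheta\to0$. By Bonferroni's inequality the union then has measure $(1-o(1))Np>\alpha$. Hence the caps forming $\Gr_\alpha$ have measure $p\sim\alpha/N$. The claim follows from (a), \eqref{eq:Q} and subadditivity of the perimeter.
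\end{proof}

\subsection{The Isoperimetric Theorem}

\begin{theorem}\label{thm:main}
As $N\to\infty$, uniformly in $\alpha\in(0,1/2]$,
\[
 \inf\big\{\Per(A):A\text{ a test of level }\alpha\big\}\sim
 \begin{cases}
 \sqrt3\,I(\alpha)\,,&\alpha\ge N^{-1/2},\\[1mm]
 \alpha\,\sqrt{(N-2)\big((N/\alpha)^{2/(N-2)}-1\big)}\,,&\alpha<N^{-1/2}.
 \end{cases}
\]
The infimum is asymptotically attained by $\Sk_\alpha$ in the first case and by $\Gr_\alpha$ in the second.
\end{theorem}
\begin{proof}
The second expression equals $\alpha Q_N(\ell+L)$, so Propositions \ref{prop:skew} and \ref{prop:grubbs} give the upper bounds. For the lower bounds it suffices, by passing to subsequences, to treat three kinds of sequences $\alpha=\alpha_N$.

If $\alpha$ has a positive limit, use Theorem \ref{thm:fixed}(b). If $\ell\to\infty$ and $\ell=O(L)$, the right side is asymptotic to $\alpha h$, because $3\ell\le\ell+L$ exactly when $\alpha\ge N^{-1/2}$. Then use Proposition \ref{prop:decay}.

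Finally let $\ell/L\to\infty$. For $0<\theta<\pi/2$, and given their sample standard deviations, the standardizations $z,z'$ of $\bX,\bX_\theta$ have joint density proportional to $e^{c\langle z,z'\rangle}$ with $c>0$. By Lemma \ref{lem:BT}, $\delta_A(\theta)\ge\delta_B(\theta)$ for a cap $B$ of measure $\alpha$. So $\Per(A)\ge(1-o(1))\alpha Q_N(\ell)$ by Proposition \ref{prop:grubbs}(a), and $Q_N(\ell)\sim Q_N(\ell+L)$ by \eqref{eq:Q}.
\end{proof}

\begin{remark}
By subadditivity and Proposition \ref{prop:skew}, the two-sided skewness test is also asymptotically optimal when $\alpha\to0$ and $\alpha\ge N^{-1/2}$. The normalizing transformation of $g_1$ used in \cite{TDS} is odd and increasing, so it leaves the rejection regions of exact level $\alpha$ unchanged.
\end{remark}

The transition also changes the kind of sample that a near-optimal test rejects.

\begin{theorem}\label{thm:rigid}
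Let $\alpha\to0$ and $\ell/L\to\beta\in[0,\infty)$. Let $A=A_N$ be tests of level $\alpha$ that asymptotically attain the infimum in Theorem \ref{thm:main}. Conditionally on rejection, in probability,
\[
 \frac{Ng_1^2}{12\log(1/\alpha)}\to1\quad\text{if }\beta<\tfrac12\,,\qquad\qquad\frac{\max_iz_i^2}{2\log(N/\alpha)}\to1\quad\text{if }\beta>\tfrac12\,.
\]
\end{theorem}
\begin{proof}
We work under $\Prb_A$. Define
\[
 \mathcal B=\{i:w_i>L/3\}\subset\mathcal O\,,\qquad\Gamma=4\ell-\tfrac12\xi_3^2-\sum_{i\in\mathcal B}(3w_i-L)\le4\ell\,.
\]
Neither depends on $\rho,\rho_1,\kappa$. We have the identity
\[
 \ell-\Psi=(\ell-W)+(1-\rho^6)W_3+(1-\rho^8)W_4+\sum_{i\in\mathcal O}\min\{w_i,\ \tau^2(w_i+L)\}\,.
\]
If $\tau^2\le1/4$, then \eqref{eq:decay} and \eqref{eq:few} give
\begin{align*}
 \tau^{-2}(\ell-\Psi)&\ge\rho^6\Big[4(\ell-W)+3W_3+4W_4+\sum_{i\in\mathcal O}\min\{4w_i,\ w_i+L\}\Big]-o_P(\ell)\\
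 &=\rho^6\,\Gamma-o_P(\ell)\,.
\end{align*}
By \eqref{eq:decay} and \eqref{eq:tilt}, $\Per(A)/\alpha\ge\rho^3\E_A\sqrt{2\Gamma_+}-o(h)$. Letting $\rho\to1$ shows that $\E_A\sqrt{2\Gamma_+}\le(1+o(1))h$.

On the other hand, $\xi_3^2/2+\sum_{\mathcal B}w_i\le\ell+o_P(\ell)$. Hence
\begin{align*}
 \Gamma&=3\ell+\big(\ell-\xi_3^2/2\big)&&\text{if }\mathcal B=\emptyset\,,\\
 \Gamma&\ge\ell+|\mathcal B|L+2\Big(\ell-\sum_{i\in\mathcal B}w_i\Big)-o_P(\ell)&&\text{otherwise,}
\end{align*}
and both bracketed differences are at least $-o_P(\ell)$. So $2\Gamma\ge h^2-o_P(\ell)$, and the bound on the expectation forces $2\Gamma=h^2+o_P(\ell)$.

If $\beta<1/2$, it follows that $\mathcal B=\emptyset$ with probability tending to one, and that $\xi_3^2=2\ell+o_P(\ell)$. If $\beta>1/2$, it follows that $|\mathcal B|=1$ with probability tending to one, and that $\max_iw_i=\ell+o_P(\ell)$. Since $\bar x$ and $\hat\sigma-1$ are $O_P(N^{-1/2})$ under $\Prb_A$, both statements pass to the standardized sample.
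\end{proof}

\section{Familywise Error Rates}\label{sec:fwer}

A test with a large perimeter might still have a small familywise error rate, if its changes of decision occur in bursts. We show that this gives no asymptotic advantage in two settings.

\begin{theorem}\label{thm:fwer}
Let $\FWER^*_N(\alpha)$ be the infimum of $\FWER(A)$ over all tests of level $\alpha$.
\begin{enumerate}
\item[(a)] Let $S\subset\R^D$ be compact. Suppose that $\frkc\ge0$, that the finite-dimensional distributions of $X$ are nonsingular, and that $X$ has H\"older continuous paths with a H\"older constant in $L^6$. For fixed $\alpha=\Phi^+(u)$,
\[
 \lim\FWER_N^*(\alpha)=\lim\FWER(\Sk_\alpha)=\Prb\big(\max_S\tilde G>u\big)\,,
\]
where $\tilde G$ is the centered Gaussian process with covariance $\frkc^3$.
\item[(b)] Let $S=[0,1]$. Suppose that $X$ is continuously differentiable in $L^2$ with nonvanishing derivative, and that $|\frkc(s,s')|<1$ for $s\ne s'$. If $\alpha\to0$ and $\log(1/\alpha)=O(\log N)$, then
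\[
 \FWER^*_N(\alpha)\sim\frac{\cL_1\,\alpha}{\sqrt\pi}\,\sqrt{\min\big\{3\log(1/\alpha),\ \log(N/\alpha)\big\}}\,.
\]
This is asymptotically attained by $\Sk_\alpha$ for $\alpha\ge N^{-1/2}$ and by $\Gr_\alpha$ for $\alpha<N^{-1/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Proof of (a):} For the lower bound, apply Theorem \ref{thm:fixed}(a) to finite subsets increasing to a dense subset of $S$. Under the H\"older assumption the first three sample moments satisfy a joint CLT in $C(S)$, and the delta method gives $\sqrt{N/6}\,g_1\rightsquigarrow\tilde G$; see \cite[Theorem 2 and Corollary 1]{TDS}. The covariance is identified by \eqref{eq:stand}. The maximum of a continuous Gaussian process with unit variance has no atoms, so $\FWER(\Sk_\alpha)$ has the stated limit.

\emph{Proof of (b):} The claimed value is $\cL_1\alpha h/\sqrt{2\pi}$. The upper bound follows from Proposition \ref{prop:rice} and Theorem \ref{thm:main}. For the lower bound we combine Proposition \ref{prop:decay} with the double sum method of Pickands \cite{Pickands}.

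Parametrize $S$ by $L^2$ arc length. Then $1-\frkc(s,s')\sim(s-s')^2/2$ uniformly as $s-s'\to0$, and $1-|\frkc(s,s')|\ge c(s-s')^2$ for some $c>0$. Fix $a>0$, $m\ge2$ and $\rho\in(0,1)$. Take a grid of spacing $a/h$ and divide it into $(1+o(1))\cL_1h/(am)$ blocks of $m$ consecutive points. Let $A=A_N$ be any tests of level $\alpha$.

\emph{One block.} Consider a block $s_0,\dots,s_{m-1}$; all estimates are uniform over blocks. Put $\bY=\rho\bX(s_0)+\tau\bZ$ and $\rho_j=\rho\,\frkc(s_0,s_j)=\rho+O(1/\ell)$. Given $\bY$, the test rejects at $s_j$ with probability $f_j=T_{\rho_j}\one_A(\bY)$. The vectors $\bX(s_j)$ have conditional correlation $M\otimes\mathrm{Id}$, where
\begin{equation}\label{eq:M}
 M_{ij}=\frac{\frkc(s_i,s_j)-\rho_i\rho_j}{\sqrt{(1-\rho_i^2)(1-\rho_j^2)}}=1-(1+o(1))\frac{a^2(i-j)^2}{2\tau^2h^2}\,.
\end{equation}
These entries are eventually positive. Define $u$ by $\Phi^+(u)=\min_jf_j$, and let $V\sim N(0,M)$ be independent of $\bY$. By Lemma \ref{lem:neeman},
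\begin{equation}\label{eq:block}
 \Prb(\text{rejection in the block}\mid\bY)\ge\Prb\big(\max_jV_j>u\mid\bY\big)\,.
\end{equation}

Let $\Prb_A$ denote conditioning on $\bX(s_0)\in A$, so that $\bY$ has density $f_0/\alpha$. Lemma \ref{lem:OU}(b) gives
\[
 \E_A|f_j/f_0-1|=\alpha^{-1}\|T_{\rho_j}\one_A-T_\rho\one_A\|_1=O(\ell^{-1/2})\,.
\]
Also $\Prb_A(f_0<\alpha^2)\le\alpha$. Together with \eqref{eq:decay2}, this shows the following with $\Prb_A$-probability tending to one: $\Phi^+(u)=(1+o(1))f_0$, and $b=ua/(\tau h)$ is bounded and at least $\rho a-o(1)$.

Take any deterministic sequence $u$ for which $b$ converges to some $b_0>0$. By \eqref{eq:M} and Gaussian regression, conditionally on $V_j>u$,
\[
 \big(u(V_i-u)\big)_i\ \rightsquigarrow\ \big(E+(i-j)b_0Z-(i-j)^2b_0^2/2\big)_i\,,
\]
where $E$ is standard exponential and $Z$ is an independent standard normal. The limit is concave in $i$ and positive at $i=j$. For $j\ge1$ it is therefore negative at all $i<j$ exactly when it is negative at $j-1$, which has probability $2\Phi(b_0/2)-1$. Split the event $\max_jV_j>u$ according to the first exceedance, and integrate \eqref{eq:block} over $\bY$. This gives
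\[
 \Prb(\text{rejection in the block})\ge\alpha\big[(m-1)\big(2\Phi(\rho a/2)-1\big)-o(1)\big]\,.
\]

\emph{Different blocks.} By Lemma \ref{lem:OU}(a) and $h^2\le6\ell$, the probability of rejecting at two grid points that are $k$ steps apart is at most $\alpha e^{-ca^2k^2/12}$. At most $k$ such pairs join a given block to later blocks. Their total contribution is therefore at most $C(a)\alpha$ per block, with $C(a)$ independent of $m$. Bonferroni's inequality yields
\[
 \liminf\frac{\FWER(A)}{\cL_1\alpha h}\ge\frac{(m-1)\big(2\Phi(\rho a/2)-1\big)-C(a)}{am}\,.
\]
Letting $m\to\infty$, then $a\to0$ and then $\rho\to1$ gives $1/\sqrt{2\pi}$.
\end{proof}

\section{Discussion}

For Gaussian data, the correlation $\frkc^3$ estimated by the delta residuals of skewness is extremal. Invariance under location and scale removes the first two Hermite sums, and permutation invariance leaves nothing smoother than the third. For very rare rejections a second mechanism becomes cheaper. A single observation is as smooth as the data, and the price of symmetrizing over the $N$ observations is an additive $\log N$. The two mechanisms balance when $3\log(1/\alpha)=\log(1/\alpha)+\log N$.

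These results concern the null hypothesis and do not rank tests by power. They are also first-order asymptotics, so they locate the transition only on the logarithmic scale. We have not determined the exact minimizers for finite $N$, the best test at a fixed level that is also invariant under $x\mapsto-x$, or the analogue of Theorem \ref{thm:fwer}(b) for $D\ge2$.

\appendix
\section{Auxiliary Lemmas}

\begin{lemma}[Borell \cite{Borell85} for $m=2$; Neeman \cite{Neeman}]\label{lem:neeman}
Let $M$ be an $m\times m$ correlation matrix with nonnegative entries. Let $(\bZ^1,\dots,\bZ^m)$ be centered Gaussian with covariance $M\otimes\mathrm{Id}_n$, $n\le\infty$, and let $V\sim N(0,M)$. For measurable $F_j:\R^n\to[0,1]$,
\[
 \E\prod_jF_j(\bZ^j)\le\Prb\big(V_j\le\Phi^{-1}(\E F_j)\text{ for all }j\big)\,.
\]
\end{lemma}
The cited statement is for indicators and finite $n$. Functions are reduced to sets by randomizing $F_j$ with the $j$-th of $m$ additional coordinates. The case $n=\infty$ follows by martingale convergence.

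\begin{lemma}[Baernstein and Taylor \cite{BT}]\label{lem:BT}
Let $k$ be bounded and nondecreasing. Among Borel subsets $A$ of a sphere with given measure, $\int_A\int_Ak(\langle z,z'\rangle)\,dz\,dz'$ is maximized by a spherical cap.
\end{lemma}

\begin{lemma}[Bousquet \cite{Bousquet}]\label{lem:bousquet}
Let $V_i$ be finitely many i.i.d.\ centered elements of a separable Hilbert space. Suppose that $\|V_i\|\le b$, that $\sum\E\|V_i\|^2\le\mu^2$, and that $\sum\E\langle V_i,e\rangle^2\le v$ for all unit vectors $e$. Then, for $t\ge0$,
\[
 \Prb\Big(\Big\|\sum V_i\Big\|>\mu+\sqrt{2t(v+2b\mu)}+bt/3\Big)\le e^{-t}\,.
\]
\end{lemma}

\begin{lemma}\label{lem:OU}
Let $A\subset\R^N$ be a Borel set with $\gamma(A)=\alpha=e^{-\ell}$.
\begin{enumerate}
\item[(a)] $\|T_\rho F\|_q\le\|F\|_p$ if $1<p\le q$ and $\rho^2(q-1)\le p-1$. In particular, two jointly Gaussian standard vectors with cross-covariance $c\,\mathrm{Id}$ both lie in $A$ with probability at most $\alpha^{2/(1+|c|)}$.
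\item[(b)] If $\ell\ge1$ and $\rho,\rho'$ lie in a compact subinterval of $(0,1)$, then $\|T_\rho\one_A-T_{\rho'}\one_A\|_1\le C|\rho-\rho'|\,\alpha\sqrt\ell$, where $C$ depends only on the subinterval.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is Nelson's theorem \cite{Nelson} combined with H\"older's inequality. For (b), the semigroup $t\mapsto T_{e^{-t}}$ is analytic and contractive on $L^p(\gamma)$ in the sector $|\arg t|<\arccos|1-2/p|$; see \cite{Epperson}. For $p=1+1/\ell$ the sine of this angle is at least $\ell^{-1/2}$, and $\|\one_A\|_p\le e\alpha$. Cauchy's estimate gives $\|\partial_tT_{e^{-t}}\one_A\|_p\le e\alpha\sqrt\ell/t$ for $t>0$. Integrate in $t$.
\end{proof}

The last bound is due to Han and Niles-Weed \cite{HNW} for doubly stochastic matrices. We include a proof because our matrices need not be stochastic.

\begin{lemma}\label{lem:perm}
If a positive semidefinite $N\times N$ matrix $M$ has eigenvalues $1\ge\lambda_1\ge\dots\ge\lambda_N$ with $\lambda_2<1$, then
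\[
 \frac{N^N}{N!}\perm M\le\prod_{j\ge2}(1-\lambda_j)^{-1}\,.
\]
\end{lemma}
\begin{proof}
Let $U$ be a circular complex Gaussian vector with covariance $M$. Wick's formula and the inequality of the arithmetic and geometric means give
\[
 \perm M=\E\prod_i|U_i|^2\le N^{-N}\,\E\Big(\sum_j\lambda_jE_j\Big)^N=\frac{N!}{N^N}\sum_{n_1+\dots+n_N=N}\ \prod_j\lambda_j^{n_j}\,,
\]
where the $E_j$ are independent standard exponentials. Bound $\lambda_1^{n_1}$ by one and sum over $n_2,\dots,n_N\ge0$.
\end{proof}

\end{document}
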